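# The Number of Variables in the W-operator for Function-free Clauses with One Predicate

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Inverse resolution explains given clauses as resolvents of other clauses. The W-operator of Muggleton and Buntine [9] does this for two clauses $R_1,R_2$ at once. It puts their common part in a middle clause $C_2$ and connects it to the rest by an invented predicate.

Nienhuys-Cheng [10] gave a complete construction of this operator. It selects literals from $R_1$ and $R_2$, lists them, and takes the supremum of the two lists. Its steps (7)–(9) run through all orders, repetitions and selections of literals. We ask how good the best outcome of this search can be.

The order matters. The lists
$$P(x_1,x_2)\vee P(x_2,x_3)\vee P(x_3,x_1),\qquad P(y_1,y_2)\vee P(y_2,y_3)\vee P(y_3,y_1)$$
have a supremum with three variables. If we exchange the last two literals of the second list, the supremum has six variables and its literals share nothing. Each extra variable is one more minimal proper generalization, in the sense of [10]. If the resolutions use most general unifiers, the extra variables must also appear in the invented literal.

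Throughout this article, $R_1$ and $R_2$ each have $n$ literals and at most $v$ variables. All literals have the same sign and the same predicate, of fixed arity $r\ge2$. There are no constants or function symbols. Plotkin's construction [11] gives a supremum with at most $\min(rn,v^2)$ variables. Yernaux and Vanhoof [13] proved that minimizing the number of variables in a largest common generalization of two unordered goals is NP-hard. We know of no earlier worst-case bound below Plotkin's.

Put $\alpha_2=4/3$, and $\alpha_r=2-1/(r-1)$ for $r\ge3$. We prove the following as $v\to\infty$.

* For every $n$, some order of the literals gives a supremum with at most $v^{\alpha_r}(\log v)^{O(1)}$ variables. The exponent $\alpha_r$ cannot be lowered.
* Let $n=\Theta(v^\alpha)$ with $1<\alpha<r$. We find the worst case of the best order up to a constant factor, except at finitely many $\alpha$, where we find it up to a power of $\log v$. For $r=2$ it is $\Theta(n)$ if $\alpha<4/3$, and $\Theta(v^2\sqrt{(\log v)/n})$ if $\alpha>4/3$. For larger $r$, the exponent beyond $\alpha_r$ alternates between plateaus and slopes.
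* In this range, selecting and repeating literals cannot improve the exponent, as long as the W-operator saves a fixed fraction of the literals.
* With most general unifiers and no function symbols, the same bounds hold for the arity of the invented predicate.

The nearest results in graph theory concern common subgraphs, which correspond to injective substitutions. Erdős, Pach and Pyber [4] and Lee, Loh and Sudakov [8] find large common subgraphs by random maps and exclude larger ones by counting. Propositions 3.1.1 and 4.1.2 adapt these two ideas. In our problem a variable may have many partners, and in the main case every literal must be paired.

In chapter 2 we translate the problem from clauses to sets of tuples. In chapter 3 we prove the lower bounds. In chapter 4 we construct colourings of tuples. In chapter 5 we use them to order the literals and prove the main theorem. In chapter 6 we return to the invented predicate.

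## 2 W-operators and pairings

### 2.1 Preliminaries

Fix $r\ge2$ and an $r$-ary predicate $P$. An *$(n,v)$-clause* is a set of $n$ literals $P(x_1,\dots,x_r)$ whose arguments come from a set of $v$ variables. Nothing changes if all literals are negated. The two given clauses have no variable in common.

We write $[v]=\{1,\dots,v\}$ and use natural logarithms. We always assume that $v$ is large enough. "With high probability" means with probability tending to 1 as $v\to\infty$.

We use the standard Chernoff and Bernstein inequalities. In particular, a sum of independent indicators with mean at least $M$ is below $M/2$ with probability at most $e^{-M/8}$. This also holds for sampling without replacement [6].

### 2.2 W-operator

A *W-solution* for $R_1,R_2$ consists of clauses $C_i=\{L_i\}\cup C_i'$ for $i=1,2,3$, and substitutions such that
$$L_1\theta_1={\sim}L_2\theta_2,\qquad L_2\mu_2={\sim}L_3\mu_3,$$
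$$R_1=C_1'\theta_1\cup C_2'\theta_2,\qquad R_2=C_2'\mu_2\cup C_3'\mu_3 .$$

**2.2.1 Definition.** A *common part* of $R_1,R_2$ is a clause $D$ with substitutions $\theta,\mu$ such that $D\theta\subseteq R_1$ and $D\mu\subseteq R_2$. Its *gain* is $|D\theta|+|D\mu|-|D|$.

The gain is at most $n$. In a W-solution, $C_2'$ is a common part. If its gain is $g$, then
$$|C_1'|+|C_2'|+|C_3'|\ge 2n-g. \tag{1}$$
So the gain bounds the number of literals saved.

**2.2.2 Definition.** For $0<s\le n$, let $F(s,n,v)$ be the least $k$ such that any two $(n,v)$-clauses have a common part with gain at least $s$ and at most $k$ variables.

### 2.3 Pairings

A *pairing* $\pi$ is a bijection from a subset of $R_1$ to a subset of $R_2$. It is *perfect* if it has $n$ pairs. Its supremum $S_\pi$ contains the literal $P(z_{x_1y_1},\dots,z_{x_ry_r})$ whenever $\pi$ pairs $P(x_1,\dots,x_r)$ with $P(y_1,\dots,y_r)$. Here the $z_{xy}$ are distinct new variables.

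**2.3.1 Proposition.** The least number of variables in a common part with gain at least $s$ equals the least number of variables in an $S_\pi$ with $|\pi|\ge s$.

**Proof.** The clause $S_\pi$ is a common part with gain $|\pi|$.

Conversely, let $D$ have gain $g$. Form a bipartite graph on $D\theta$ and $D\mu$ with an edge $(L\theta,L\mu)$ for every $L\in D$. It has no isolated vertices and at most $|D|$ edges, so it has at least $g$ components. Choosing one edge from each component gives a pairing $\pi$. Every variable of $S_\pi$ has the form $z_{w\theta,w\mu}$ for a variable $w$ of $D$. ∎

In particular, $F(n,n,v)$ is the worst case for the best permutation of all the literals.

We now code the clauses as sets $G,H\subseteq[v]^r$ of size $n$. For a pairing $\pi$ of $G$ and $H$, put
$$K_i=\{(e_i,\pi(e)_i): e\in\operatorname{dom}\pi\},\qquad \operatorname{cost}(\pi)=|K_1|+\dots+|K_r| .$$
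Let $f(s,n,v)$ be the maximum over $G,H$ of the least cost of a pairing with at least $s$ pairs. Then
$$f(s,n,\lfloor v/r\rfloor)\le F(s,n,v)\le f(s,n,v). \tag{2}$$
The right inequality follows from 2.3.1. For the left one, which assumes $n\le\lfloor v/r\rfloor^r$, use disjoint sets of variables in the $r$ positions. The cost is then exactly the number of variables of $S_\pi$.

### 2.4 The exponents

For $v\le n\le v^r$, define
$$N_j=\max(v,\;n/v^{r-j})\quad(1\le j\le r),\qquad q_0=\min_j N_j^{1/j}.$$

Suppose $n=\Theta(v^\alpha)$, where $1<\alpha<r$ is fixed. Write
$$\alpha=r-m+\beta,\qquad m\in\{1,\dots,r-1\},\quad 0\le\beta<1 .$$
The exponent of $v$ in $N_j^{1/j}$ is $1/j$ for $j\le m$, and $1-(m-\beta)/j$ for $j>m$. Hence $q_0=\Theta(v^\rho)$, where
$$\rho=\rho(\alpha)=\min\Big(\frac1m,\ \frac{1+\beta}{m+1}\Big).$$
The function $\rho$ is continuous and non-decreasing, and $0<\rho<1$. Substitution shows that $\alpha_r$ solves $\alpha=2-\rho(\alpha)$. Thus $\alpha<2-\rho$ below $\alpha_r$, and $\alpha>2-\rho$ above it.

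**2.4.1 Definition.** The number $\alpha$ lies on a *slope* if $0<\beta<1/m$, and on a *plateau* if $1/m<\beta<1$. The finitely many remaining values are *corners*.

Implied constants may depend on $r$, on the other fixed parameters, and on the constants in $n=\Theta(v^\alpha)$.

## 3 Clauses for which every supremum has many variables

In this chapter $n=\Theta(v^\alpha)$ with $1<\alpha<r$. The set $G$ will have a small projection on its first $j$ positions. The set $H$ will be a uniformly random $n$-subset of $[v]^r$.

A *$k$-system* is a sequence $K=(K_1,\dots,K_j)$ of subsets of $[v]^2$ with total size at most $k$. There are at most $(rv^2+1)^k\le v^{3k}$ such systems. Every pairing of cost at most $k$ determines one. We write $K_i(x)=\{y:(x,y)\in K_i\}$.

### 3.1 Pairing a fraction of the literals

**3.1.1 Proposition.** For fixed $0<\gamma\le1$,
$$f(\gamma n,n,v)=\Omega\big(\min(v^2/q_0,\ n/\log v)\big).$$
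If $\alpha<\alpha_r$, then $f(\gamma n,n,v)=\Omega(n)$.

**Proof.** Choose $j$ with $N_j=q_0^j$. Adding 1 modulo $v$ to all entries divides $[v]^j$ into orbits of size $v$. Let $G'$ be a union of $\lceil N_j/v\rceil$ orbits. Then $N_j\le|G'|\le2N_j$, and every value occurs at most $2N_j/v$ times in each position.

Form $G$ from $n$ tuples which extend elements of $G'$, using at most $\lceil n/N_j\rceil\le v^{r-j}$ extensions of each. In each of the first $j$ positions, every value then occurs in at most $4n/v$ tuples of $G$.

Fix a $k$-system $K$. Call $x$ *big* in position $i$ if $|K_i(x)|>8k/(\gamma v)$. There are at most $\gamma v/8$ such pairs $(i,x)$. So at most $\gamma n/2$ tuples of $G$ have a big entry.

Let $U_K\subseteq[v]^j$ be the union of the boxes $K_1(g_1)\times\dots\times K_j(g_j)$ over all $g\in G'$ without a big entry. Its density in $[v]^j$ is at most
$$\lambda=2\Big(\frac{8kq_0}{\gamma v^2}\Big)^j .$$

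Suppose a pairing with at least $\gamma n$ pairs determines $K$. Then at least $\gamma n/2$ tuples of $H$ project into $U_K$. For $\lambda\le1$, this has probability at most $2^n\lambda^{\gamma n/2}$. Therefore some $H$ admits no such pairing of cost at most $k$, provided that
$$3k\log v+n\log2<\tfrac12\gamma n\log(1/\lambda). \tag{3}$$

For $k=c\min(v^2/q_0,\,n/\log v)$ we have $\lambda\le2(8c/\gamma)^j$. So (3) holds if the constant $c>0$ is small.

If $\alpha<\alpha_r$, then $v^2/q_0\ge nv^\delta$ for some fixed $\delta>0$. Take $k=cn$ with $c<\min(\gamma/16,\gamma\delta/6)$. Then $\lambda\le v^{-\delta}$, and (3) holds again. ∎

### 3.2 Pairing all the literals

On a slope, the last few literals force an extra logarithmic factor. Property $(*)$ below is a variant of the argument of Bollobás, Catlin and Erdős [2] on complete minors of random graphs. That argument needs disjoint vertex sets, whereas the sets of partners given by a pairing overlap. We make them disjoint by sampling.

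**3.2.1 Proposition.** If $\alpha>\alpha_r$ lies on a slope, then
$$f(n,n,v)=\Omega\big(v^{2-\rho}(\log v)^{1/(m+1)}\big).$$

**Proof.** Put $j=m+1$ and $N=n/v^{r-j}=\Theta(v^{1+\beta})$. Thus $\rho=(1+\beta)/j$. Fix
$$0<\delta<\min\big(\beta/(3j),\ \alpha-2+\rho\big),$$
and put
$$p=\Big(\frac{\delta\log v}{2^{j+3}N}\Big)^{1/j},\qquad k=pv^2,\qquad w=\lfloor v^{-2\delta}/p\rfloor .$$
We construct $G,H$ with no perfect pairing of cost at most $k$.

*Choice of $G$.* Put each element of $[v]^j$ into $G'$ independently with probability $\omega=2N/v^j=o(1)$. With high probability $|G'|\ge N$, and every value occurs at most $4N/v$ times in each position. With high probability the following also holds.

$(*)$ For each $i\le j$, let $T_i^1,\dots,T_i^w$ be any disjoint subsets of $[v]$, each of size at most $2pv$. Then at least a fraction $\frac12v^{-\delta/2}$ of the $w^j$ boxes $T_1^{a_1}\times\dots\times T_j^{a_j}$ miss $G'$.

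Indeed, the boxes are disjoint, so they miss $G'$ independently. Each does so with probability at least $\exp(-2\omega(2pv)^j)=v^{-\delta/2}$. One choice of the sets therefore violates $(*)$ with probability at most
$$\exp(-v^{-\delta/2}w^j/8)=\exp\big(-v^{1+\beta-(2j+1/2)\delta-o(1)}\big).$$
There are at most $(w+1)^{jv}=\exp(v^{1+o(1)})$ choices, and $(2j+\frac12)\delta<\beta$. This proves $(*)$.

Fix $G'$ with all these properties. Let $G$ be any $n$-subset of $G'\times[v]^{r-j}$.

*Every system leaves many points uncovered.* Fix a $k$-system $K$. This time, call $x$ *big* in position $i$ if $|K_i(x)|>pv^{1+\delta}$. There are at most $v^{1-\delta}$ such pairs $(i,x)$. So at most $4nv^{-\delta}$ tuples of $G$ have a big entry.

Define $U_K$ as in 3.1.1, with this meaning of "big". Let $\eta$ be the density of its complement in $[v]^j$. We claim that
$$\eta\ge\eta_0:=2^{-j-2}v^{-\delta/2}. \tag{4}$$

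Let $Y_i$ be the set of values $y$ which belong to at most $2pv$ of the sets $K_i(x)$. Since $|K_i|\le pv^2$, we have $|Y_i|\ge v/2$. For all $i\le j$ and $a\le w$, choose $y_i^a\in Y_i$ uniformly and independently. Put
$$T_i^a=\{x:\ y_i^a\in K_i(x),\ \text{and } y_i^b\notin K_i(x)\text{ for all }b\ne a\}.$$
These sets always satisfy the hypothesis of $(*)$.

Fix $a_1,\dots,a_j$. The point $y=(y_1^{a_1},\dots,y_j^{a_j})$ lies outside $U_K$ with probability at most $2^j\eta$. Now condition on a value $y\in U_K$. Choose $g\in G'$ without a big entry whose box contains $y$. The probability that $y_i^b\in K_i(g_i)$ for some $i$ and some $b\ne a_i$ is at most
$$jw\cdot\frac{pv^{1+\delta}}{v/2}\le2jv^{-\delta}.$$
If this does not happen, then $g\in T_1^{a_1}\times\dots\times T_j^{a_j}$.

So the expected fraction of boxes which miss $G'$ is at most $2^j\eta+2jv^{-\delta}$. Comparing this with $(*)$ gives (4).

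*Choice of $H$.* For fixed $K$, the probability that fewer than $\eta_0n/2$ tuples of $H$ project outside $U_K$ is at most
$$\exp(-\eta_0n/8)=\exp(-\Theta(v^{\alpha-\delta/2})).$$
There are at most $\exp(v^{2-\rho+o(1)})$ systems. By the choice of $\delta$, some $H$ has at least $\eta_0n/2$ such tuples for every $K$.

A perfect pairing which determines $K$ must pair all these tuples with tuples of $G$ that have a big entry. This is impossible, because $4nv^{-\delta}<\eta_0n/2$. ∎

## 4 Colourings of tuples

For the upper bounds we colour the values of $G$ and $H$ separately, and then pair tuples according to their colours.

In this chapter $G\subseteq[v]^r$ has $n\ge v$ elements. The number $q$ of colours satisfies $v^\varepsilon\le q\le v^{1-\varepsilon}$ for a fixed $\varepsilon>0$. All estimates are uniform in $G$, $n$ and $q$, subject to the stated hypotheses. Put
$$d=\lceil n/v\rceil,\qquad u=n/q^r,\qquad \tau=(\log v)^{5r}.$$

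### 4.1 Splitting and colouring

We regard values in different positions as different. To *split* a value is to distribute its occurrences among several new values. Splitting keeps the tuples distinct. Undoing it cannot increase the cost of a pairing.

We always begin by splitting each value with $t$ occurrences into $\lceil t/d\rceil$ values with at most $d$ occurrences each. This leaves at most $2v$ values in each position. The number of tuples with prescribed values in $l\ge1$ given positions is now at most
$$\Delta_l:=\min(d,\,v^{r-l})\le 2n/N_l\le 2n/q_0^l. \tag{5}$$

**4.1.1 Definition.** A *$q$-colouring* of $G$ assigns a colour in $[q]$ to every value, possibly after further splitting. The colours of a tuple form its *cell* in $[q]^r$. The *load* of a cell is the number of tuples in it. The colouring is *even* if, in each position, each colour is given to at most $2^{r+2}v/q$ values. It is *balanced* if it is even and all loads lie between $u/2$ and $2u$.

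A *random colouring* chooses the colours uniformly and independently. With high probability, a random colouring of at most $2v$ values uses every colour at most $4v/q$ times.

**4.1.2 Proposition.** For every $\eta>0$ there is a $c>0$ with the following property. If $q\le cq_0$, then $G$ has an even $q$-colouring in which the sum of $|\text{load}-u|$ over all cells is at most $\eta n$.

**Proof.** Let $c\le1$ and colour at random. The load of a cell has mean $u$. Tuples which agree in no position have independent cells. By (5), the variance of the load is at most
$$\sum_{\emptyset\ne J\subseteq[r]}n\,\Delta_{|J|}\,q^{|J|-2r}\le2^{r+1}c\,u^2 .$$
So the sum in the statement has expectation at most $n\sqrt{2^{r+1}c}$. For small $c$, it is at most $\eta n$ with probability at least $1/2$. The colouring is even with high probability. ∎

### 4.2 Two tools

**Theorem (Kim and Vu [7]).** Let $Y$ be a multilinear polynomial of degree at most $l$, with positive coefficients, in $t$ independent 0–1 variables. Let $E'$ be the largest expectation of a partial derivative of $Y$ of order at least one. Let $E=\max(\mathbb EY,E')$. Then, for $\lambda>1$,
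$$\Pr\big(|Y-\mathbb EY|>8^l\sqrt{l!\,EE'}\,\lambda^l\big)=O(t^{l-1}e^{-\lambda}).$$

**4.2.1 Lemma.** Let $A$ be a multiset of $l$-tuples, $l\le r$, with at most $2v$ values in each position. Let $M\ge|A|$. Suppose that, for every non-empty set $J$ of positions, at most $M/(\tau q^{|J|})$ tuples have any prescribed values in $J$. Then a random colouring gives every cell the load
$$|A|/q^l\pm o(M/q^l),$$
except with probability $\exp(-\Omega(\log^2v))$.

**Proof.** For a fixed cell, the load is a polynomial in the at most $2rv$ independent indicators that a value gets the required colour. We have $E\le M/q^l$ and $E'\le M/(\tau q^l)$. Take $\lambda=\log^2v$, so that $\lambda^l/\sqrt\tau=o(1)$. Finally, sum the failure probability over the at most $v^r$ cells. ∎

The second tool is the Beck–Fiala theorem [1] for several colours [3]. We recall its proof.

**4.2.2 Lemma.** Let finitely many non-negative vectors $w_x$ be given, each with sum of entries at most $\Lambda$. The indices $x$ can be coloured with $q$ colours so that the sum over each colour class differs from $\frac1q\sum_xw_x$ by at most $2\Lambda$ in every entry.

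**Proof.** Start with $z_{xa}=1/q$ for all $x$ and all colours $a$. Call $z_{xa}$ *floating* if $0<z_{xa}<1$, and suppose that $Z>0$ variables float. Call a colour $a$ and an entry $t$ an *active pair* if the sum of $w_x(t)$ over the floating $z_{xa}$ exceeds $2\Lambda$.

There are fewer than $Z/2$ active pairs. Since $\sum_az_{xa}=1$, at most $Z/2$ indices $x$ have a floating variable. So we can move the floating variables along a line, keeping all sums $\sum_az_{xa}$ and all active sums $\sum_xz_{xa}w_x(t)$ fixed, until one more variable reaches 0 or 1.

Repeat until no variable floats. After a pair ceases to be active, its sum changes by at most $2\Lambda$ in total. ∎

### 4.3 Balanced colourings

**4.3.1 Proposition.** The set $G$ has a balanced $q$-colouring in each of the following cases, where $c>0$ is a sufficiently small constant.

(A) $q\le q_0/(2\tau)$.

(B) $2\le j<r$, $\ n\ge v^{r-j+1/j+\varepsilon}$, and $q=\lfloor cv^{1/j}\rfloor$.

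(C) $n=\Theta(v^\alpha)$ with $\alpha$ on a slope, $\ j=m+1$, and $q=\lfloor(cN_j/\log v)^{1/j}\rfloor$.

**Proof.** In case (A), inequality (5) gives $\Delta_l\le n/(\tau q^l)$ for all $l$. Apply 4.2.1 with $M=n$.

In cases (B) and (C) we have
$$2\tau q^{j-1}\le v,\qquad\text{and}\qquad \tau^2q^{j+1}v^{r-j-1}\le n\ \text{ if } j<r .$$
In (B) this follows directly from the hypotheses. In (C) the first inequality follows from $m\rho<1$, and the second from $q^j\le N_j=n/v^{r-j}$ and $\tau^2q\le v$. Consequently
$$\Delta_l\le \frac n{\tau q^l}\quad(l<j),\qquad \Delta_l\le\frac n{\tau^2q^l}\quad(l>j). \tag{6}$$
Only sets of exactly $j$ positions can therefore violate the hypothesis of 4.2.1.

*Removing fibres.* Put $h=n/(\tau q^j)$. Suppose more than $h$ of the remaining tuples share their values on some set $I$ of $j$ positions. Remove all remaining tuples with those values, and call them a *fibre of type $I$*. Repeat as long as possible.

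Let $G_I$ be the union of the fibres of type $I$, and let $G_0$ be the remainder. These are at most $2^r$ parts. Give each part its own copies of the values. We colour the parts separately. In each part, each colour will be used at most $4v/q$ times per position, so the whole colouring is even.

Colour $G_0$ at random. By (6), the definition of $h$, and 4.2.1 with $M=n$, we can make all its loads $|G_0|/q^r\pm o(u)$.

In $G_I$, colour the positions outside $I$ at random. Regard a fibre $\Phi$ as a set of $(r-j)$-tuples. By (6), at most $\Delta_{j+l}\le h/(\tau q^l)$ of them have prescribed values in $l\ge1$ positions. So 4.2.1 applies with $M=|\Phi|>h$. There are at most $n$ fibres. We can therefore fix these colours so that every fibre $\Phi$ has $(1\pm o(1))|\Phi|/q^{r-j}$ tuples with each colour pattern outside $I$. If $j=r$, this step is empty.

It remains to carry out the following task for each $I$.

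(T) Colour the positions in $I$, using each colour at most $4v/q$ times per position, so that each of the $q^j$ patterns on $I$ receives $|G_I|/q^j\pm2^{-r-2}n/q^j$ tuples of $G_I$.

All tuples of a fibre have the same pattern on $I$. So after (T), the part $G_I$ contributes $|G_I|/q^r\pm(2^{-r-2}+o(1))u$ to every cell. The total load is then $u\pm(\frac14+o(1))u$, as required.

*Task (T) in case (B).* Colour the positions of $I$ one after another. For a value $x$ of the next position, let $w_x$ count the tuples of $G_I$ which contain $x$, separately for each pattern on the positions of $I$ already coloured. Append one more entry, equal to $d$. Apply 4.2.2 with $\Lambda=2d$.

The extra entry shows that each colour is used at most $2v/q+4\le4v/q$ times. Let $E_i$ be the largest deviation of a pattern count from $|G_I|/q^i$ after $i$ positions. Then $E_0=0$ and $E_i\le E_{i-1}/q+4d$. Hence
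$$E_j\le8d\le16n/v\le16c\,n/q^j .$$
So $c=2^{-r-6}$ suffices.

*Task (T) in case (C).* A fibre has more than $h\ge v^{r-j}/\tau$ tuples and at most $v^{r-j}$ tuples. So a value in a position of $I$ belongs to at most $d/h\le v^{\beta+o(1)}$ fibres of type $I$. On a slope we have $\beta<\rho$. This number is therefore at most $qv^{-\zeta}$, where $\zeta=(\rho-\beta)/2$. Put $b=\lceil3/\zeta\rceil$, which does not depend on $c$.

Colour the first $j-1$ positions of $I$ at random. With high probability the following two statements hold.

1. Every pattern on these positions receives $|G_I|/q^{j-1}\pm o(n/q^{j-1})$ tuples. This follows from (6) and 4.2.1 with $M=n$, applied to the projection of $G_I$ as a multiset.
2. Let $x$ be a value of the last position of $I$. In each earlier position of $I$, at most $b$ of the values which share a fibre with $x$ have any one colour. Indeed, for one $x$, one position and one colour, the failure probability is at most $(qv^{-\zeta}/q)^{b+1}\le v^{-3}$. There are $O(v^2)$ such choices.

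Fix such a colouring, with each colour used at most $4v/q$ times per position. A fibre of type $I$ is determined by its values on $I$. So, by statement 2, each $x$ contributes at most $W=b^{j-1}v^{r-j}$ tuples to any pattern.

Now colour the last position at random. The count of a pattern on $I$ is a sum of independent variables with values in $[0,W]$. By statement 1, its mean is $|G_I|/q^j\pm o(n/q^j)$. Moreover,
$$\frac{n/q^j}{W}\ge\frac{\log v}{c\,b^{j-1}} .$$
For small $c$, Bernstein's inequality shows that the count differs from its mean by more than $2^{-r-3}n/q^j$ with probability at most $v^{-r-1}$. There are at most $v^r$ patterns, so (T) holds with high probability. ∎

## 5 A supremum with few variables

### 5.1 The construction

Even with balanced colourings, $G$ and $H$ need not have equal loads in a cell. We absorb the differences by allowing pairs between neighbouring cells of an expander.

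**Construction of $S_\pi$.**

(1) Code $R_1,R_2$ as sets $G,H$.

(2) Choose $q$ as in 4.3.1, and find balanced $q$-colourings of $G$ and of $H$.

(3) Take a 100-regular multigraph on $[q]$ whose eigenvalues, except the largest, have absolute value at most 25.

(4) Allow $e\in G$ to be paired with $e'\in H$ if their colours are adjacent in every position.

(5) Find a perfect pairing $\pi$ consisting of allowed pairs, and return $S_\pi$.

The multigraph in step (3) exists for all large $q$ by Friedman's theorem [5]. This theorem says that a random regular multigraph of fixed even degree $t\ge4$, formed from $t/2$ random permutations, has with high probability all non-trivial eigenvalues at most $2\sqrt{t-1}+o(1)$ in absolute value.

**5.1.1 Proposition.** The pairing in step (5) exists, and its cost is $O(v^2/q)$.

**Proof.** The colourings are even, so a pairing of allowed pairs has cost at most $r\cdot100q\cdot(2^{r+2}v/q)^2$.

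Let $A$ be the $r$-th tensor power of the normalized adjacency matrix. It is symmetric and stochastic, and its non-trivial eigenvalues have absolute value at most $1/4$. Let $T$ be a non-empty set of $\sigma q^r$ cells, with neighbourhood $\Gamma(T)$. Then $\|A\mathbf 1_T\|_2^2\le(\sigma+\frac1{16})|T|$. The Cauchy–Schwarz inequality gives Tanner's bound [12]:
$$|\Gamma(T)|\ge\frac{|T|}{\sigma+1/16}. \tag{7}$$

Suppose there is no perfect pairing. By Hall's theorem, there are $X\subseteq G$ and $Y\subseteq H$ with $|X|+|Y|>n$ and no allowed pair between them. By symmetry we may assume $|Y|>n/2$. Let $T$ be the set of cells of $X$.

The set $Y$ occupies more than $q^r/4$ cells, none of them in $\Gamma(T)$. So (7) gives $\sigma<3/16$, and then $|\Gamma(T)|\ge4|T|$. Hence
$$n-|Y|\ge|\Gamma(T)|\,u/2\ge2u|T|\ge|X|,$$
a contradiction. ∎

### 5.2 The main theorem

**5.2.1 Theorem.** Fix $r\ge2$, $1<\alpha<r$ and $0<\gamma\le1$. Let $n=\Theta(v^\alpha)$, and let $m,\rho$ be as in 2.4.

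(a) If $\alpha<\alpha_r$, then $F(\gamma n,n,v)=\Theta(n)$.

(b) If $\alpha>\alpha_r$ and $\gamma<1$, then $F(\gamma n,n,v)=\Theta(v^{2-\rho})$.

(c) If $\alpha>\alpha_r$ lies on a plateau, then $F(n,n,v)=\Theta(v^{2-1/m})$.

(d) If $\alpha>\alpha_r$ lies on a slope, then $F(n,n,v)=\Theta\big(v^{2-\rho}(\log v)^{1/(m+1)}\big)$.

(e) In every case, including the corners and $\alpha=\alpha_r$, the value $F(\gamma n,n,v)$ is within a factor $(\log v)^{O(1)}$ of $v^{\min(\alpha,\,2-\rho)}$.

**Proof.** By (2), it suffices to prove the statements for $f$. The lower bound in (d) is 3.2.1. All other lower bounds follow from 3.1.1.

Every pairing has cost at most $rn$. This gives the upper bound in (a).

For (b), apply 4.1.2 to $G$ and to $H$, with $\eta=(1-\gamma)/2$ and $q=\lfloor cq_0\rfloor$. Pair as many tuples as possible within each cell. This gives at least $n-2\eta n=\gamma n$ pairs. The colourings are even, so the cost is $O(v^2/q)$.

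For (c), combine 5.1.1 with case (B) of 4.3.1, taking $j=m$. Its hypothesis holds because a plateau has $m\ge2$ and $\beta>1/m$. For (d), use case (C) instead. For (e), use the bound $rn$ together with case (A) for $q=\lfloor q_0/(2\tau)\rfloor$. ∎

**5.2.2 Example.** For small arities, $F(n,n,v)$ has the following orders of growth.

| $r$ | Range of $\alpha$ | Order |
|---|---|---|
| 2 | $(1,4/3)$ | $n$ |
| 2 | $(4/3,2)$ | $v^2((\log v)/n)^{1/2}$ |
| 3 | $(1,3/2)$ | $n$ |
| 3 | $(3/2,2)$ | $v^{3/2}$ |
| 3 | $(2,3)$ | $v^{5/2}((\log v)/n)^{1/2}$ |
| 4 | $(1,5/3)$ | $n$ |
| 4 | $(5/3,2)$ | $v^{5/3}$ |
| 4 | $(2,5/2)$ | $v^{7/3}((\log v)/n)^{1/3}$ |
| 4 | $(5/2,3)$ | $v^{3/2}$ |
| 4 | $(3,4)$ | $v^{3}((\log v)/n)^{1/2}$ |

**5.2.3 Corollary.** For fixed $r\ge2$, the maximum of $F(n,n,v)$ over all $n\le v^r$ is within a factor $(\log v)^{O(1)}$ of $v^{\alpha_r}$. For $r\ge4$ it is $\Theta(v^{\alpha_r})$.

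**Proof.** For the lower bound, use (e) with $\alpha=\alpha_r$. If $r\ge4$, use (c) with $\alpha_r<\alpha<2$ instead.

If $n\le v^{\alpha_r}$, the upper bound $rn$ suffices. If $n>v^{\alpha_r}$, then $q_0\ge v^{2-\alpha_r}$, because $q_0$ is non-decreasing in $n$. Apply 5.1.1 and case (A) with $q=\lfloor v^{2-\alpha_r}/(2\tau)\rfloor$. For $r\ge4$ we have $\alpha_r>1+1/(r-1)$. Then case (B) applies with $j=r-1$ and removes the logarithms. ∎

**5.2.4 Remark.** The condition on the gain is necessary. Generalize every literal of $R_1$ against one fixed literal of $R_2$, and every literal of $R_2$ against one fixed literal of $R_1$. The resulting clause $D$ satisfies $D\theta=R_1$ and $D\mu=R_2$. It has at most $2rv$ variables, but $2n-1$ literals.

By contrast, a common generalization with at most $(2-\gamma)n$ literals has gain at least $\gamma n$, so the theorem applies to it. In the worst case, the repetitions of step (8) in [10] thus improve the exponent only if they nearly double the clause.

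## 6 The invented predicate

**6.1 Definition.** A W-solution is *exact* if its three clauses have disjoint variables and both resolutions use most general unifiers.

**6.2 Proposition.** Let $R_1,R_2$ be $(n,v)$-clauses. Let $k$ be the least number of variables in a common part with gain at least $s$.

1) In every exact W-solution in which $C_2'$ has gain at least $s$, the literal $L_2$ contains at least $k-v$ variables.

2) There is such a solution without function symbols in which $L_2$ has arity $k$.

**Proof.** Up to renaming, a most general unifier involves only the variables of the two literals resolved on. So the variables of $C_2'$ outside $L_2$ remain distinct variables of $R_1$. There are at most $v$ of them. This proves 1).

For 2), let $(D,\theta,\mu)$ be an optimal common part, written with new variables $\bar z=(z_1,\dots,z_k)$. Take a new predicate $Q$ and put
$$C_2=\{{\sim}Q(\bar z)\}\cup D,$$
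$$C_1=\{Q(\bar z\theta)\}\cup(R_1-D\theta),\qquad C_3=\{Q(\bar z\mu)\}\cup(R_2-D\mu).$$
The restrictions of $\theta$ and $\mu$ to $\bar z$ are most general unifiers, and the resolvents are $R_1$ and $R_2$. ∎

All exponents in 5.2.1 and 5.2.3 exceed 1, so the term $v$ is negligible. Both results therefore also give the worst-case arity of the invented predicate in exact function-free W-solutions with the stated gain.

Define the *length* of a clause as its number of symbol occurrences, ignoring signs and punctuation. An $(n,v)$-clause has length $\ell=(r+1)n$.

**6.3 Corollary.** Let $n=\Theta(v^\alpha)$, with $r\ge2$ and $1<\alpha<r$ fixed. If $\alpha>\alpha_r$, then any two $(n,v)$-clauses have an exact W-solution of total length $(1+o(1))\ell$. If $\alpha<\alpha_r$, then there is a $c>0$ such that, for all large $v$, some pair has no exact W-solution of total length below $(1+c)\ell$.

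**Proof.** Above $\alpha_r$, 5.2.1(e) gives a perfect pairing whose supremum has $k=o(n)$ variables. The solution in 6.2 then has length $\ell+3(k+1)$.

Below $\alpha_r$, take a pair given by 5.2.1(a) with $\gamma=1/2$. If the gain of $C_2'$ is less than $n/2$, then (1) gives length at least $3\ell/2$. Otherwise $C_1',C_2',C_3'$ have total length at least $\ell$ by (1), and $L_2$ adds $\Omega(n)$ by 6.2. ∎

## 7 Conclusion and future work

For clauses built from one predicate of fixed arity and from variables only, we have determined the exponent of the number of variables that the W-operator of [10] needs in the worst case. A good permutation lowers Plotkin's exponent 2 to $\alpha_r$. No selection, permutation or repetition lowers it further while saving a fixed fraction of the literals. The same number $\alpha_r$ is the threshold above which one exact W-solution always represents two such clauses in almost the length of one.

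For perfect pairings at the corners above $\alpha_r$, and for all $\gamma$ at $\alpha=\alpha_r$, our upper and lower bounds still differ by a power of $\log v$. The same is true of the maximum over $n$ for $r=2,3$. We have not treated input clauses with function symbols, or the W-operator for more than two clauses.
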